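\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\title{Monte Carlo approximations of higher eigenvalues and of indefinite elliptic PDEs on high-dimensional convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

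\begin{document}
\maketitle

\begin{abstract}
Let $\lambda_1<\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\frac12\Delta+V$ on a bounded convex domain $D\subseteq\R^d$, where $V\ge0$ is convex and Lipschitz. We prove that $\sum_je^{-t(\lambda_j-\lambda_1)}\le100k$ whenever $k\ge2$ and $t(\lambda_k-\lambda_1)\ge C(\log d+\log^3k)$, with an absolute constant $C$. Suppose further that $D$ and $V$ are given by oracles, that $D$ lies between the centered balls of radii $1$ and $R\ge2$, and that $R$ bounds $V(0)$ and the Lipschitz constant of $V$. We deduce that a classical randomized algorithm computes $\lambda_1,\dots,\lambda_k$ to accuracy $\eps$ at cost $(dR/\eps)^Ck^{C\log^2k}$. The degree in the dimension and the accuracy does not depend on $k$, and the dependence on $k$ is quasi-polynomial. We also obtain a Monte Carlo method for Dirichlet problems with constant drift and negative killing beyond the principal eigenvalue, where the Feynman--Kac formula diverges. For zero boundary values and sources with a log-concave, log-Lipschitz majorant, it achieves a weighted $L^2$-error bound at a cost of the same form, times a power of the inverse distance to the spectrum.
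\end{abstract}

\section{Introduction \& Problem formulation}

Let $d\in\N$, let $D\subseteq\R^d$ be nonempty, open, bounded, and convex, and let $V\colon\R^d\to[0,\infty)$ be convex and Lipschitz continuous. We want to approximate, for large $d$, the eigenvalues $\lambda_1<\lambda_2\le\lambda_3\le\dots$ of the operator
\begin{equation}\label{eq:H}
H=-\tfrac12\Delta+V\qquad\text{on }L^2(D)\text{ with Dirichlet boundary conditions},
\end{equation}
and the solution of the boundary value problem
\begin{equation}\label{eq:pde}
\tfrac12\Delta u+\langle b,\nabla u\rangle-(r+V)u+f=0\quad\text{on }D,\qquad u=0\quad\text{on }\partial D,
\end{equation}
where $b\in\R^d$ and $r\in\R$ may have either sign. The two problems are linked by the substitution $w=e^{\langle b,\cdot\rangle}u$, which turns \eqref{eq:pde} into
\begin{equation}\label{eq:z}
(H-z)w=e^{\langle b,\cdot\rangle}f,\qquad z=-r-\tfrac12|b|^2 .
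\end{equation}

Kleinberg and Kruse \cite{KK}, continuing \cite{GH,Bez}, use this substitution for $V=0$ and $z\le0$. They approximate the Feynman--Kac representation of $w$ by a Walk-on-Spheres estimator whose sample complexity is polynomial in $d$. Such representations rest on the formula $(H-z)^{-1}=\int_0^\infty e^{zs}e^{-sH}\dx s$, which holds only for $z<\lambda_1$ (cf.\ \cite{RSY}). For $z>\lambda_1$ the problem is indefinite, and one has to resolve the higher eigenvalues, whose eigenfunctions change sign. We ask whether Monte Carlo methods still overcome the curse of dimensionality in this regime.

Polynomial cost bounds for such eigenvalue problems have been obtained with quantum algorithms. Papageorgiou and Petras \cite{PP} compute $\lambda_1$ for convex potentials on a cube, and Lee \cite{Lee} computes $\lambda_1$ for convex potentials on $\R^d$ and for convex polytopes. Hadfield and Papageorgiou \cite{HP} compute a constant number of eigenvalues for bounded potentials on a cube. On the classical side, particle approximations of excited states are studied in \cite{FK}, and it is well known that the spectrum of an integral operator can be estimated from a random sample of its kernel \cite{KG,FKV}. In our setting the heat kernel is a log-concave path integral \cite{BL}, so that it can be evaluated by the methods developed for volume computation \cite{DFK,AK,LV}.

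Sampling the kernel resolves the eigenvalue $e^{-t\lambda_k}$ at a cost polynomial in the ratio
\begin{equation}\label{eq:Z}
\frac{\tr e^{-tH}}{e^{-t\lambda_k}}=e^{t(\lambda_k-\lambda_1)}Z(t),\qquad\text{where}\quad Z(t)=\sum_{j\ge1}e^{-t(\lambda_j-\lambda_1)} .
\end{equation}
The difficulty is to find a time $t$ at which neither factor is exponentially large. The log-concavity estimate of Andrews and Clutterbuck \cite{AC} and the comparison principle of Milman \cite{Mil} bound $Z(t)$ once $t$ is of order $\diam(D)^2\log d$. At that time the first factor is exponential in $d$, even for the cube and $k=2$. Recent results on convex domains concern the ratios $\lambda_k/\lambda_l$ and multiplicities \cite{Fun,CLZ}, whereas \eqref{eq:Z} requires control of the whole spectrum on the scale of $\lambda_k-\lambda_1$.

We write $C$ for positive absolute constants, whose value may change from line to line, and $\mathbb B_a$ for the open ball of radius $a$ around $0$. The cost of an algorithm counts oracle calls, uniform random numbers, comparisons, arithmetic operations on real numbers, and evaluations of $\exp$ and $\log$. Symmetric matrices can be diagonalized to any inverse polynomial accuracy at polynomial cost, and we do not track this error. For the algorithmic results we assume that a number $R\ge2$ is known with
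\begin{equation}\label{eq:input}
\mathbb B_1\subseteq D\subseteq\mathbb B_R,\qquad V(0)\le R,\qquad V\text{ is $R$-Lipschitz},
\end{equation}
and that we can test membership in $D$ and evaluate $V$. There are two main contributions.

First, Theorem~\ref{thm:trace} shows for every $k\ge2$, without assumption \eqref{eq:input}, that
\begin{equation}\label{eq:main}
t(\lambda_k-\lambda_1)\ge C(\log d+\log^3k)\qquad\Longrightarrow\qquad Z(t)\le100k .
\end{equation}
The proof begins by showing that the flow of the ground state diffusion contracts all but about $\log k$ directions, since more surviving directions would produce too many eigenvalues below $\lambda_k$. This gives a gradient bound for the transition density. If high eigenvalues dominated $Z$ in spite of that bound, the squared heat kernel would have a bottleneck, which a log-concave function cannot have.

Second, Theorem~\ref{thm:eig} shows under \eqref{eq:input} that a randomized algorithm computes $\lambda_1,\dots,\lambda_k$ to accuracy $\eps$ at cost $(dR/\eps)^Ck^{C\log^2k}$. It needs no separation between the eigenvalues and no smoothness of $\partial D$. To our knowledge, no classical bound of this form was available, even for $V=0$. Theorem~\ref{thm:pde} gives a corresponding method for \eqref{eq:pde} when $z<\lambda_k$ stays away from the spectrum and $|f|$ has a log-concave, log-Lipschitz majorant. Its error is measured in a weighted $L^2$-norm, relative to the majorant.

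Section~\ref{sec:rep} sets up the ground state diffusion, and Section~\ref{sec:contr} proves the contraction and gradient estimates. Section~\ref{sec:trace} derives \eqref{eq:main}. Section~\ref{sec:error} constructs the Monte Carlo estimator and bounds its error, and Section~\ref{sec:compl} contains the complexity results.

\section{A ground state representation}\label{sec:rep}

We call a potential $V\colon\R^d\to[0,\infty)$ \emph{regular} if it is smooth and convex, has a bounded Hessian, and tends to infinity at infinity. For regular $V$ we consider $H=-\frac12\Delta+V$ on $L^2(\R^d)$. The next lemma removes the boundary from the problem.

\begin{lemma}\label{lem:reduce}
If \eqref{eq:main} holds for all regular potentials, then it holds for the operator \eqref{eq:H} with the same constant.
\end{lemma}

\begin{proof}
The quadratic forms of $-\frac12\Delta+V+n\dist(\cdot,D)$ increase to that of \eqref{eq:H}, because functions in $H^1(\R^d)$ that vanish outside the convex set $\overline D$ belong to $H^1_0(D)$. The resolvents are compact, so each eigenvalue converges by the monotone convergence theorem for forms \cite{Sim}. Mollification at scale $n^{-2}$ makes the potential regular and changes it uniformly by $O(1/n)$. Now apply Fatou's lemma and the continuity of $Z$.
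\end{proof}

Until the end of Section~\ref{sec:trace}, let $V$ be regular, fix $k\ge2$, and put $\ell=\log(2k)$. We rescale space so that
\[
\lambda_k-\lambda_1=1 .
\]
Let $\phi_j$ be real orthonormal eigenfunctions with $\phi_1=e^{-U}>0$. They decay exponentially. The kernel $K_t(x,y)$ of $e^{-tH}$ is smooth, positive, square integrable, and jointly log-concave, and $\phi_1$ is log-concave \cite{BL}. Thus $A=\nabla^2U\ge0$.

The matrix field $A$ is also bounded. Indeed, let $\nabla^2V\le\kappa^2$ and $-\nabla^2\log g\le a$. Multiplying $g$ by $e^{-sV}$ changes the bound $a$ to $a+s\kappa^2$, and applying $e^{s\Delta/2}$ changes it to $a/(1+sa)$. By Trotter's formula $e^{-tH}$ preserves the bound $a=\kappa$, and $t\to\infty$ gives $A\le\kappa$.

Put $\mu=\phi_1^2\dx x$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the norm of $L^2(\mu)$. The solution of
\[
\mathrm dX_s=-\nabla U(X_s)\dx s+\mathrm dB_s,
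\]
with $B$ a standard Brownian motion, is reversible with respect to $\mu$. Its semigroup $P_t$ has the eigenfunctions $v_j=\phi_j/\phi_1$, with eigenvalues $e^{-t(\lambda_j-\lambda_1)}$, and the Dirichlet form $\frac12\|\nabla g\|^2$ on $H^1(\mu)$. Its density with respect to $\mu$ is
\[
q_t(x,y)=\frac{e^{t\lambda_1}K_t(x,y)}{\phi_1(x)\phi_1(y)},\qquad\text{and}\qquad\iint q_t^2\dx\mu\dx\mu=Z(2t).
\]
By parabolic regularity, $P_tg$ may be differentiated under the integral for $g\in L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_{k-1}$, acting componentwise on vector-valued functions, and let $h_0=(\sum_{j<k}v_j^2)^{1/2}$. Then
\begin{equation}\label{eq:spec}
\|g-\Pi g\|^2\le\tfrac12\|\nabla g\|^2,\qquad|\Pi g|\le h_0\|g\|,\qquad h_0\ge1,\qquad\|h_0\|^2\le k .
\end{equation}

The Jacobian $J_s=\partial X_s/\partial X_0$ solves $\dot J_s=-A(X_s)J_s$, $J_0=\Id$. Hence $\|J_s\|_{\op}\le1$, and $|J_s|$ is nonincreasing. Bismut's formula \cite{EL} states that
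\begin{equation}\label{eq:bismut}
\nabla_x\log q_t(x,X_t)=\E_x[\Sigma_t\mid X_t],\qquad\Sigma_t=\frac2t\int_{t/2}^tJ_s^\top\dx B_s .
\end{equation}

As in the stability theory of stochastic flows \cite{ER}, we study $J$ through differential forms. For $1\le p\le d$ let $\Lambda^p$ be the $p$-th exterior power of $\R^d$, let $\wedge^pJ$ be the map induced by $J$, and let $A^{[p]}\ge0$ be the derivation induced by $A$. Write $\mathsf d$ for the exterior derivative and $\mathsf d^*$ for its adjoint in $L^2(\mu)$. The Weitzenb\"ock formula for the Witten Laplacian \cite{HN} states for $\omega\in H^1(\mu;\Lambda^p)$ that
\begin{equation}\label{eq:weitz}
Q(\omega):=\|\nabla\omega\|^2+2\int\langle A^{[p]}\omega,\omega\rangle\dx\mu=\|\mathsf d\omega\|^2+\|\mathsf d^*\omega\|^2 .
\end{equation}
For a field $F$ of matrices acting on $\Lambda^p$, let $Q(F)$ be the sum of $Q$ over the rows, and put
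\[
\mathcal S_sF(x)=\E_x\big[(\wedge^pJ_s)^\top F(X_s)\,(\wedge^pJ_s)\big].
\]
The generator of $\mathcal S_s$ is that of $P_s$ minus the bounded symmetric operator $F\mapsto A^{[p]}F+FA^{[p]}$. So $\mathcal S_s$ is a self-adjoint semigroup, and
\begin{equation}\label{eq:decay}
\tfrac{\mathrm d}{\mathrm ds}\|\mathcal S_sF\|^2\le-Q(\mathcal S_sF),\qquad s>0.
\end{equation}

\section{Contraction of the ground state diffusion}\label{sec:contr}

Section~\ref{sec:witten} derives two lower bounds for $Q$ from \eqref{eq:spec}. In Section~\ref{sec:jac}, the first bound reduces the number of surviving directions from $d$ to a power of $k$, and the second reduces it to the order $\log k$.

\subsection{Lower bounds for the Witten Laplacian}\label{sec:witten}

The first bound concerns matrix fields with many comparable singular values. Its proof starts from the trial functions of Payne, P\'olya, and Weinberger \cite{PPW}.

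\begin{lemma}\label{lem:matrix}
Let $F\in H^1(\mu;\R^{d\times d})$ satisfy $\|F\|^2\ge10^8k^4\int\|F\|_{\op}^2\dx\mu$. Then $Q(F)\ge10^{-8}\|F\|^2$.
\end{lemma}

\begin{proof}
Put $a=10^{-4}$. Suppose that $\|F\|=1$, $\int\|F\|_{\op}^2\dx\mu\le a^2k^{-4}$, and $Q(F)\le a^2$.

\emph{Step 1: a finite-dimensional approximation of $F$.} Let $I=\{j:\lambda_j-\lambda_1\le\frac12\}$ and $h_1=(\sum_{j\in I}v_j^2)^{1/2}$. Let $P$ be the orthogonal projection of $\R^d$ whose kernel is spanned by the vectors $\int xv_iv_j\dx\mu$, $i,j<k$. If $y=Py$ and $j\in I$, then $\Pi(v_j\langle y,\cdot\rangle)=0$. Hence \eqref{eq:spec} and integration by parts give
\[
\|v_j\langle y,\cdot\rangle\|^2\le\tfrac12\|\nabla(v_j\langle y,\cdot\rangle)\|^2=(\lambda_j-\lambda_1)\|v_j\langle y,\cdot\rangle\|^2+\tfrac12|y|^2 .
\]
It follows that $\|h_1\langle y,\cdot\rangle\|^2\le k|y|^2$.

Put $F_1=\sum_{j\in I}v_j\int v_jFP\dx\mu$. The kernel of $P$ has dimension at most $k^2$, so $\|F-FP\|\le a$. Also $\|FP-F_1\|\le\|\nabla F\|\le a$. Take a singular value decomposition $F_1=\sum_i\alpha_ig_iN_i$, with fewer than $k$ orthonormal functions $g_i\in\operatorname{span}\{v_j:j\in I\}$ and orthonormal constant matrices $N_i$. Since $\alpha_iN_i=\int g_iFP\dx\mu$, we have $\alpha_i\|N_i\|_{\op}\le ak^{-2}$.

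Let $G$ be the sum of the terms with $\alpha_i\ge1/(10\sqrt k)$, let $\mathcal N$ be the span of the corresponding $N_i$, and let $g=|G|$. Then $G$ takes values in $\mathcal N$, and
\[
\|F-G\|\le2a+\tfrac1{10}\le\tfrac18,\qquad\|G\|\le1,\qquad\|\nabla G\|\le a,\qquad g\le h_1 .
\]
Every $N\in\mathcal N$ with $|N|=1$ satisfies $N=NP$ and $\|N\|_{\op}\le10a/k$. Therefore
\begin{equation}\label{eq:cov}
\int g^2\langle y,Nx\rangle^2\mu(\mathrm dx)\le100a^2|y|^2/k,\qquad y\in\R^d .
\end{equation}
The function $\sigma(x)=\max\{|Nx|:N\in\mathcal N,\ |N|=1\}$ is $10a$-Lipschitz.

\emph{Step 2: $\sigma$ is usually bounded.} Let $\mathcal M$ be a $\frac14$-net of the unit sphere of $\mathcal N$ with at most $9^k$ points, so that $\max_{N\in\mathcal M}|Nx|\ge\frac34\sigma(x)$. Define
\[
\chi_N(x)=\bigg(\frac{e^{k|Nx|}}{\sum_{N'\in\mathcal M}e^{k|N'x|}}\bigg)^{1/2},\qquad
\Psi(x)=\bigg(\frac{g(x)\chi_N(x)Nx}{\max\{|Nx|,100\}}\bigg)_{N\in\mathcal M}.
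\]
We have $\sum_N\chi_N^2=1$ and $|\nabla\chi_N|\le10a\chi_N$. Hence $\|\nabla\Psi\|\le a+10a+\frac1{100}$.

For a unit vector $y=(y_N)_N$, the Cauchy--Schwarz inequality gives $\langle y,\Psi\rangle^2\le10^{-4}g^2\sum_N\langle y_N,Nx\rangle^2$. By \eqref{eq:cov}, $\|\langle y,\Psi\rangle\|^2\le a^2/k$. Thus $|\int v_j\Psi\dx\mu|^2\le a^2/k$ for every $j$, and $\|\Pi\Psi\|\le a$. Now \eqref{eq:spec} yields $\|\Psi\|\le\frac1{50}$.

If $\sigma(x)\ge200$, the $N$ with $|Nx|<100$ contribute at most $9^ke^{-50k}\le\frac12$ to $\sum_N\chi_N^2(x)$. Consequently
\[
\int_{\{\sigma\ge200\}}g^2\dx\mu\le2\|\Psi\|^2\le\tfrac1{64}.
\]

\emph{Step 3: integration by parts.} Put $\zeta=\min\{1,(201-\sigma)^+\}$ and $\eta(x)=\zeta(x)G(x)x$. By Step 2, $\|F-\zeta G\|\le\frac14$. Since $G$ and its partial derivatives take values in $\mathcal N$,
\[
|\eta|\le201g,\qquad|\nabla\eta-\zeta G|\le201\big(|\nabla G|+10ag\big).
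\]
We apply $\mathsf d^*$ to each row of $F$ and use \eqref{eq:weitz} to obtain
\[
\tfrac34\le\langle F,\zeta G\rangle=\langle\mathsf d^*F,\eta\rangle-\langle F,\nabla\eta-\zeta G\rangle\le201\cdot12a<\tfrac14 .
\]
This is a contradiction.
\end{proof}

For the second bound we need to localize a form so that a given slowly varying map becomes almost constant on its support. The next lemma does this by observing the map with Gaussian noise. It is related to the localization arguments behind higher-order Cheeger inequalities \cite{LOT}. Put
\[
\varrho=1+\sqrt{8\log(256k)},\qquad\text{so that }\varrho^2\le C\ell .
\]

\begin{lemma}\label{lem:local}
Let $\omega$ be a compactly supported Lipschitz $p$-form with $\|\omega\|=1$. Let $\Phi\colon\{\omega\ne0\}\to\R^n$ be bounded and locally Lipschitz, with $|\omega||\nabla\Phi|$ bounded. Assume that
\[
E:=Q(\omega)+\int|\omega|^2|\nabla\Phi|^2\dx\mu\le\tfrac1{32}.
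\]
Then there is a Lipschitz function $\chi\ge0$, supported in a closed ball of radius $\varrho$ in $\R^n$, with $\|\chi(\Phi)\omega\|=1$ and $Q(\chi(\Phi)\omega)\le8E$.
\end{lemma}

\begin{proof}
Forms $\chi(\Phi)\omega$, extended by zero, are again Lipschitz. For $y\in\R^n$ put
\[
g_y(x)=(2\pi)^{-n/2}e^{-|y-\Phi(x)|^2/2},\qquad\psi_y=|\omega|\sqrt{g_y},\qquad m(y)=\|\psi_y\|^2 .
\]
We have $\int g_y\dx y=1$ and $\int|\nabla\sqrt{g_y}|^2\dx y=\frac14|\nabla\Phi|^2$, so $\int\|\nabla\psi_y\|^2\dx y\le E$. Let $(\xi,Y)$ have the law $\psi_y(x)^2\mu(\mathrm dx)\dx y$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$.

Call $(x,y)$ \emph{typical} if $g_y(x)\le64k\,m(y)$. Otherwise $\psi_y(x)>8\sqrt k\,|\omega(x)|\|\psi_y\|$, and by \eqref{eq:spec} at least one of the inequalities
\[
h_0(x)>4\sqrt k\,|\omega(x)|,\qquad|\Pi\psi_y(x)|\le\tfrac12\psi_y(x)
\]
holds. The first has probability at most $\|h_0\|^2/(16k)\le\frac1{16}$. The second has probability at most $4\int\|\psi_y-\Pi\psi_y\|^2\dx y\le2E\le\frac1{16}$. So $(\xi,Y)$ and $(\xi',Y)$ are both typical with probability at least $\frac34$.

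The triple $(\xi,\xi',Y)$ has the density $g_y(x)g_y(x')/m(y)$ with respect to $(|\omega|^2\mu)^{\otimes2}\otimes\mathrm dy$. Where both pairs are typical, this density is at most $64k\sqrt{g_y(x)g_y(x')}$. The integral of the latter over $y$ is $64ke^{-|\Phi(x)-\Phi(x')|^2/8}$, which is at most $\frac14$ if $|\Phi(x)-\Phi(x')|>\varrho-1$. Hence
\[
\PP\big[|\Phi(\xi)-\Phi(\xi')|\le\varrho-1\big]\ge\tfrac12 .
\]
The random form
\[
\tilde\omega=\min\big\{1,(\varrho-|\Phi-\Phi(\xi')|)^+\big\}\sqrt{g_Y/m(Y)}\;\omega
\]
therefore satisfies $\E\|\tilde\omega\|^2\ge\frac12$. The product rule gives $\E Q(\tilde\omega)\le3Q(\omega)+\frac{15}4\int|\omega|^2|\nabla\Phi|^2\dx\mu\le4E$. So some nonzero realization satisfies $Q(\tilde\omega)\le8E\|\tilde\omega\|^2$, and we normalize it.
\end{proof}

\begin{lemma}\label{lem:forms}
Let $256\varrho^2<p\le d$. Then $Q(\omega)\ge\|\omega\|^2/(2560\varrho^2)$ for all $\omega\in H^1(\mu;\Lambda^p)$.
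\end{lemma}

\begin{proof}
Otherwise there is a smooth compactly supported $\omega$ with $\|\omega\|=1$ and $Q(\omega)\le1/(2560\varrho^2)$. Apply Lemma~\ref{lem:local} with $\Phi=2\varrho\,\omega/|\omega|$, for which $E\le5\varrho^2Q(\omega)\le\frac1{512}$. We obtain a form $\omega'$ with $\|\omega'\|=1$ and $Q(\omega')\le\frac1{64}$, whose directions $\omega'/|\omega'|$ lie in a ball of radius $\frac12$. If $\theta\in\Lambda^p$ is one of these directions, then $\langle\omega',\theta\rangle\ge\frac12|\omega'|$ everywhere.

The interior product $x\mapsto\iota_x\theta$ is a linear $(p-1)$-form with $|\nabla\iota_x\theta|^2=p$ and $\mathsf d(\iota_x\theta)=p\theta$. Apply Lemma~\ref{lem:local} to $\omega'$ with $\Phi(x)=\iota_x\theta/(8\sqrt p)$, for which $E\le\frac1{32}$. We obtain a form $\omega''$ and a constant $a\in\Lambda^{p-1}$ with
\[
\|\omega''\|=1,\quad Q(\omega'')\le\tfrac14,\quad\langle\omega'',\theta\rangle\ge\tfrac12|\omega''|,\quad|\iota_x\theta-a|\le8\varrho\sqrt p\ \text{ on }\{\omega''\ne0\}.
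\]
The form $\eta=|\omega''|(\iota_x\theta-a)$ satisfies $\mathsf d\eta=p|\omega''|\theta+\mathsf d|\omega''|\wedge(\iota_x\theta-a)$. Taking the scalar product with $\omega''$ and using \eqref{eq:weitz}, we get
\[
\tfrac p2\le\big(\|\mathsf d^*\omega''\|+\|\nabla\omega''\|\big)\,8\varrho\sqrt p\le8\varrho\sqrt p .
\]
This contradicts $p>256\varrho^2$.
\end{proof}

\subsection{Jacobian and gradient estimates}\label{sec:jac}

From now on let $p=\lfloor256\varrho^2\rfloor+1\le C\ell$. For a nonnegative functional $\Xi$ of $(X_s)_{s\le t}$ put
\[
\|\Xi\|_{(t)}=\sup\big\{\E[f(X_0)\,\Xi\,g(X_t)]:f,g\ge0,\ \|f\|=\|g\|=1\big\},\qquad X_0\sim\mu .
\]
This is the norm of the operator $g\mapsto(x\mapsto\E_x[\Xi g(X_t)])$ on $L^2(\mu)$. We have $\|1\|_{(t)}=1$, and by the Markov property the norm is submultiplicative for functionals of consecutive time intervals.

\begin{propo}\label{prop:jac}
If $\eps\in(0,\frac12]$ and $t\ge C(\log(2d)+\ell^2\log(k/\eps))$, then $\big\||J_t|^2\ind_{\{|J_t|^2\ge p\}}\big\|_{(t)}\le\eps$.
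\end{propo}

\begin{proof}
Since $|J_t|^2\le d$, we may assume that $p\le d$. Put $n=10^8k^4$ and $s=t/4$, and let $f,g\ge0$ have norm $1$.

On $\Lambda^1$, the field $F_u=\mathcal S_u(g\Id)$ satisfies $\|F_u(x)\|_{\op}\le P_ug(x)$ and $\|F_0\|^2=d$. By \eqref{eq:decay} and Lemma~\ref{lem:matrix}, $\|F_u\|^2\le\max\{n,d\exp(-10^{-8}u)\}$. The same holds for $f$. Since $s\ge2\cdot10^8\log d$, we obtain
\begin{equation}\label{eq:stage1}
\E[f(X_0)|J_s|^2g(X_s)]=\langle\mathcal S_{s/2}(f\Id),\mathcal S_{s/2}(g\Id)\rangle\le n,\qquad\text{that is,}\quad\big\||J_s|^2\big\|_{(s)}\le n .
\end{equation}

Write $J_t=J^{(4)}J^{(3)}J^{(2)}J^{(1)}$, where $J^{(i)}$ is the Jacobian over $[(i-1)s,is]$. The number $|\wedge^pJ_{3s}|^2$ is the $p$-th elementary symmetric polynomial of the squared singular values of $J_{3s}$, which lie in $[0,1]$. If their sum is at least $p$, this polynomial is at least $1$, because moving two variables apart at fixed sum does not increase it. Put $m=4n^2/\eps$, and let $\ind_i$ be the indicator of $\{|J^{(i)}|^2\le m\}$. Then
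\[
\ind_{\{|J_{3s}|^2\ge p\}}\le\tfrac1m|J^{(1)}|^2+\tfrac1m|J^{(3)}|^2+\ind_1\ind_3|\wedge^pJ_{3s}|^2 .
\]
By the Markov property, $\E[f(X_0)\ind_1\ind_3|\wedge^pJ_{3s}|^2g(X_{3s})]=\langle G_1,\mathcal S_sG_3\rangle$, where
\begin{align*}
G_1(x)&=\E\big[f(X_0)\ind_1\wedge^p\!(J^{(1)}J^{(1)\top})\mid X_s=x\big],\\
G_3(x)&=\E\big[g(X_{3s})\ind_3\wedge^p\!(J^{(3)\top}J^{(3)})\mid X_{2s}=x\big].
\end{align*}
The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence $\|G_1\|,\|G_3\|\le m^p$ by Jensen's inequality. Lemma~\ref{lem:forms} and \eqref{eq:decay} give $\langle G_1,\mathcal S_sG_3\rangle\le m^{2p}e^{-s/(5120\varrho^2)}$.

Finally, $|J_t|\le\min\{|J_{3s}|,|J^{(4)}|\}$. Together with \eqref{eq:stage1} this yields
\[
\big\||J_t|^2\ind_{\{|J_t|^2\ge p\}}\big\|_{(t)}\le n\big(\tfrac{2n}m+m^{2p}e^{-s/(5120\varrho^2)}\big).
\]
The right-hand side is at most $\eps$ once $s\ge C\ell^2\log(k/\eps)$.
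\end{proof}

Bismut's formula turns this into a gradient bound for the transition density, with an error that is small in operator norm.

\begin{lemma}\label{lem:score}
Let $\eps\in(0,\frac12]$ and $t\ge C(\log(2d)+\ell^2\log(k/\eps))$. Put $\Theta=(|\nabla_x\log q_t|-\frac16)^+$. Then the integral operator with kernel $q_t\Theta^2$ has norm at most $\eps$ on $L^2(\mu)$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by $(X_s)_{s\le t/2}$ and put $\Xi=\E[((|\Sigma_t|-\frac16)^+)^4\mid\mathcal F]^{1/2}$. By \eqref{eq:bismut}, Jensen's inequality, and the conditional Cauchy--Schwarz inequality, all $f,g\ge0$ satisfy
\[
\iint f(x)\,q_t\Theta^2\,g(y)\dx\mu\dx\mu\le\E\big[f(X_0)\,\Xi\,(P_{t/2}g^2)^{1/2}(X_{t/2})\big]\le\|\Xi\|_{(t/2)}\|f\|\|g\| .
\]
Put $\kappa=\max\{p,|J_{t/2}|^2\}$. The function $y\mapsto(|y|^2+\kappa t)^{1/2}$ is $1$-Lipschitz and has Hessian at most $(\kappa t)^{-1/2}$. Apply It\^o's formula to this function of $\int_{t/2}^{\cdot}J_s^\top\dx B_s$. Since $|J_s|^2\le\kappa$ and $\|J_s\|_{\op}\le1$ for $s\ge t/2$, we get
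\[
|\Sigma_t|\le\tfrac52\sqrt{\kappa/t}+M,
\]
where $M$ is the increment over $[t/2,t]$ of a continuous martingale with quadratic variation at most $2/t$. Thus $\PP[M\ge y\mid\mathcal F]\le e^{-y^2t/4}$ for $y\ge0$, and $\E[((M-\frac1{12})^+)^4\mid\mathcal F]\le32t^{-2}e^{-t/576}$. For $t\ge900p$ we have $\frac52\sqrt{p/t}\le\frac1{12}$, and hence
\[
\Xi\le e^{-t/1152}+|J_{t/2}|^2\ind_{\{|J_{t/2}|^2\ge p\}} .
\]
Proposition~\ref{prop:jac}, applied with $\eps/2$ and $t/2$, completes the proof.
\end{proof}

\section{A heat trace estimate}\label{sec:trace}

We now use the joint log-concavity of the heat kernel, through two known facts. Klartag \cite[Theorem~1.2]{Kla} proved that every log-concave probability measure $\nu$ on $\R^n$, $n\ge2$, and every locally Lipschitz $g$ satisfy
\begin{equation}\label{eq:kls}
\operatorname{Var}_\nu(g)\le C\log n\,\|\operatorname{Cov}(\nu)\|_{\op}\int|\nabla g|^2\dx\nu .
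\end{equation}
Moreover, a log-concave probability density $\rho$ on $\R$ has variance at most $\|\rho\|_\infty^{-2}$; see \cite[Lemma~5.5]{LV2}.

\begin{lemma}\label{lem:cov}
Assume that $Z(2t)=100k$. Then $\nu=(100k)^{-1}q_t^2\,\mu\otimes\mu$ is a log-concave probability measure on $\R^{2d}$ with $\|\operatorname{Cov}(\nu)\|_{\op}\le Ck^4$.
\end{lemma}

\begin{proof}
The Lebesgue density of $\nu$ is proportional to $K_t^2$. Fix a unit vector $\theta\in\R^d$, and let $\rho$ and $\Phi$ be the density and the distribution function of $\langle\theta,\cdot\rangle$ under $\mu$. The functions $\cos(j\pi\Phi(\langle\theta,\cdot\rangle))$, $0\le j<k$, span a $k$-dimensional space on which $\|\nabla g\|\le\pi k\|\rho\|_\infty\|g\|$. The min-max principle and $\lambda_k-\lambda_1=1$ give $\|\rho\|_\infty\ge1/(3k)$.

Both marginals of $\nu$ on $\R^d$ equal $(100k)^{-1}q_{2t}(x,x)\mu(\mathrm dx)$, which dominates $(100k)^{-1}\mu$. Under this marginal, $\langle\theta,\cdot\rangle$ has a log-concave density with supremum at least $1/(300k^2)$. Its variance is therefore at most $Ck^4$.
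\end{proof}

The following theorem is the central estimate of this article.

\begin{theo}\label{thm:trace}
There is an absolute constant $C_0$ with the following property. Let $D\subseteq\R^d$ be nonempty, open, bounded, and convex, let $V\colon\R^d\to[0,\infty)$ be convex and Lipschitz, and let $\lambda_j$ be the eigenvalues of \eqref{eq:H}. Then for all $k\ge2$,
\[
\sum_{j=1}^\infty e^{-t(\lambda_j-\lambda_1)}\le100k\qquad\text{whenever}\qquad t\ge\frac{C_0(\log d+\log^3k)}{\lambda_k-\lambda_1}.
\]
\end{theo}

\begin{proof}
By Lemma~\ref{lem:reduce} we may work in the setting of Sections~\ref{sec:rep} and~\ref{sec:contr}. Put $M=C_1k^7\log(2d)$ with a large absolute constant $C_1$, and $\eps=(6kM^{3/2})^{-2}$. Since $\ell^2y\le\ell^3+6e^y$ for $y\ge0$, Lemma~\ref{lem:score} applies for all $t\ge t_0$, where
\[
t_0\le C\big(\log(2d)+\ell^3+\ell^2\log\log(4d)\big)\le C(\log d+\log^3k).
\]
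The function $Z$ is continuous and decreases to $1$. It is therefore enough to derive a contradiction from the assumption that $Z(2t)=100k$ for some $t\ge t_0$.

Write $q=q_t$. Norms and integrals of functions of two variables refer to $\mu\otimes\mu$. Define
\[
h=P_th_0\ge1,\qquad w=M\,h\otimes h,\qquad\psi_0=\min\{q,w\},\qquad\psi_1=\min\{q^2/w,w\}\le\psi_0 .
\]

\emph{Step 1: an energy estimate.} Put $\Gamma=2|\nabla_x\log q|+|\nabla\log h(x)|$, so that $|\nabla_x\psi_i|\le\Gamma\psi_i$ almost everywhere. With $\Theta_h=(|\nabla\log h(x)|-\frac16)^+$ we have $\Gamma\le\frac12+2\Theta+\Theta_h$. Lemma~\ref{lem:score} gives
\[
\|\Theta\psi_0\|^2\le\int wq\Theta^2\le Mk\eps .
\]
By the Cauchy--Schwarz inequality, the kernel $q\Theta$ has operator norm at most $\sqrt\eps$. Since $h\Theta_h\le\int q\Theta\,h_0(y)\mu(\mathrm dy)$, we get $\|h\Theta_h\|\le\sqrt{k\eps}$ and $\|\Theta_h\psi_0\|\le Mk\sqrt\eps$. Altogether,
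\begin{equation}\label{eq:energy}
\|\Gamma\psi_i\|\le\tfrac12\|\psi_i\|+3Mk\sqrt\eps=\tfrac12\|\psi_i\|+\tfrac12M^{-1/2},\qquad i=0,1 .
\end{equation}
The functions $\psi_i\in L^2$ are symmetric. Applying \eqref{eq:spec} in each variable gives $\|\psi_i-\Pi^{\otimes2}\psi_i\|\le\|\nabla_x\psi_i\|$. Hence
\begin{equation}\label{eq:low}
\|\psi_i\|\le2\|\Pi^{\otimes2}\psi_i\|+M^{-1/2}.
\end{equation}

\emph{Step 2: the size of $\psi_0$ and $\psi_1$.} Since $0\le\psi_0\le q$, the kernel $\psi_0$ has operator norm at most $1$. Its compression to the range of $\Pi$ thus has Hilbert--Schmidt norm at most $\sqrt k$, and \eqref{eq:low} gives $\|\psi_0\|\le3\sqrt k$.

Put $w_0=h_0\otimes h_0$. Then $\|\Pi^{\otimes2}\psi_1\|\le\int\psi_1w_0$ and $\int qw_0\le k$. The integral of $w_0^2$ over $\{q\ge16kw_0\}$ is at most $\frac1{16}$, so this set contributes at most $\frac14\|\psi_1\|$ to $\int\psi_1w_0$. On its complement,
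\[
\psi_1\le q\sqrt{q/w}\le2\sqrt{k/M}\;q\,\Big(\frac{h_0(x)}{h(x)}+\frac{h_0(y)}{h(y)}\Big).
\]
By the definition of $h$, the integral of $qw_0h_0(x)/h(x)$ equals $\|h_0\|^2\le k$. So the complement contributes at most $4k^{3/2}M^{-1/2}$. Now \eqref{eq:low} and \eqref{eq:energy} give
\[
\|\psi_1\|\le18k^{3/2}M^{-1/2},\qquad\|\Gamma\psi_1\|\le10k^{3/2}M^{-1/2}.
\]

\emph{Step 3: the Poincar\'e inequality.} The symmetric function $g=\psi_0/q=\min\{1,w/q\}$ satisfies $q|\nabla_xg|\le\Gamma\psi_1$. Let $\bar g$ be its mean under the measure $\nu$ of Lemma~\ref{lem:cov}. By \eqref{eq:kls}, for $C_1$ large enough,
\[
\|\psi_0-\bar gq\|^2\le Ck^4\log(2d)\,\|\Gamma\psi_1\|^2\le\tfrac1{16}.
\]
Moreover, $\int q=1$ and $\int\psi_0\ge1-\int q^2/w\ge1-100k/M\ge\frac34$. Thus $\bar g\ge\frac12$, and
\[
10\sqrt k=\|q\|\le2\big(\|\psi_0\|+\tfrac14\big)\le6\sqrt k+\tfrac12 .
\]
This is the desired contradiction.
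\end{proof}

\section{Error analysis for a path sampling algorithm}\label{sec:error}

We return to the operator \eqref{eq:H} and assume \eqref{eq:input}. Norms now refer to $L^2(D)$, and $K_t$ denotes both $e^{-tH}$ and its kernel. Comparison with a cube inscribed in $\mathbb B_1$ and the fundamental gap theorem \cite{AC} give
\begin{equation}\label{eq:apriori}
\lambda_j\le C(dRj)^2,\qquad\lambda_2-\lambda_1\ge\frac{3\pi^2}{2\diam(D)^2}\ge R^{-2}.
\end{equation}
We first replace $K_t$ by a finite-dimensional integral, and then by a random operator of finite rank.

\subsection{Bias estimates}

Let $p_s$ be the density of $B_s$. For $\rho\in(0,\frac12]$ and an integer $m\ge2$, put $D_\rho=(1-\rho)D$, $s=t/m$, and
\[
\bar K_t(x_0,x_m)=\ind_{D_\rho}(x_0)\ind_{D_\rho}(x_m)\int_{D^{m-1}}\prod_{i=1}^mp_s(x_i-x_{i-1})\,e^{-\frac s2(V(x_{i-1})+V(x_i))}\dx x_1\cdots\mathrm dx_{m-1}.
\]
Since $K_t$ may be exponentially small, we need a bound on the relative error.

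\begin{lemma}\label{lem:bias}
For every $S\ge dR$ one can choose $\rho^{-1},m\le S^C$, depending only on $S$, such that for all $t\in[S^{-1},S]$,
\[
\|\bar K_t-K_t\|\le S^{-1}\|K_t\|
\]
holds both in the operator norm and in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
Points of $D\setminus D_\rho$ lie within distance $\rho R$ of $\partial D$. Hardy's inequality on convex domains \cite{MMP} states that $\|v/\dist(\cdot,\partial D)\|^2\le4\|\nabla v\|^2$ for $v\in H^1_0(D)$. Thus, in both norms,
\[
\|\ind_{D\setminus D_\rho}K_t\|\le\sqrt8\,\rho R\,\|H^{1/2}K_t\| .
\]
In the operator norm, $\|H^{1/2}K_t\|^2/\|K_t\|^2\le\lambda_1+t^{-1}$. In the Hilbert--Schmidt norm, this ratio is at most $t^{-1}\log(\tr K_t/\tr K_{2t})$, because $t\mapsto\log\tr K_t$ is convex. Both bounds are at most $S^C$, by \eqref{eq:apriori} and the estimates $\tr K_t\le(2R)^d(2\pi t)^{-d/2}$ and $\tr K_{2t}\ge e^{-2t\lambda_1}$. So for $\rho=S^{-C}$, restricting $K_t$ to $D_\rho\times D_\rho$ changes it by at most $\|K_t\|/(2S)$. Since $K_t\ge0$, it remains to show that $|\bar K_t-K_t|\le K_t/(2S)$ pointwise on $D_\rho\times D_\rho$.

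Fix $x,y\in D_\rho$. Let $\beta$ be a Brownian bridge from $x$ to $y$ on $[0,t]$, and let $I_m$ be the trapezoidal sum for $I=\int_0^tV(\beta_u)\dx u$. Put
\[
E(a)=\E\big[e^{-I_m}\ind_{\{\beta_{is}\in aD,\ 0<i<m\}}\big],\qquad E_*=\E\big[e^{-I}\ind_{\{\beta([0,t])\subseteq D\}}\big].
\]
Then $\bar K_t(x,y)/K_t(x,y)=E(1)/E_*$. The function $E$ is nondecreasing and at most $1$. It is log-concave by Pr\'ekopa's theorem (see \cite{BL}), because $\{(a,x):a>0,\ x\in aD\}$ is convex.

By the one-dimensional small ball estimate, applied to each coordinate, $\beta$ stays within distance $\rho/2$ of its mean with probability at least $\exp(-Cd(1+dt\rho^{-2}))$. On this event it stays in $(1-\rho/2)D$. Also $V\le2R^2$ on $D$. Therefore $E(1-\rho/2)\ge e^{-L}$ with $L=S^C$. Log-concavity now gives
\[
E(1-\kappa)\ge e^{-2\kappa L/\rho}E(1),\qquad0<\kappa\le\rho/2 .
\]
Let $\alpha$ be the probability that $\beta$ oscillates by at least $\kappa$ on one of the $m$ subintervals. For $m\ge4R/\kappa$, Gaussian tail bounds give $\alpha\le Cdm\exp(-\kappa^2m/(Cdt))$. Outside this event, $|I-I_m|\le tR\kappa$, and $\beta$ stays in $D$ if its grid points lie in $(1-\kappa)D$. Hence
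\[
e^{-tR\kappa}\big(E(1-\kappa)-\alpha\big)\le E_*\le e^{tR\kappa}E(1)+\alpha .
\]
Choose $\kappa=S^{-C}$ with $tR\kappa+2\kappa L/\rho\le1/(20S)$, and then $m\le S^C$ with $\alpha\le e^{-L}/(20S)$. This gives the pointwise bound.
\end{proof}

\subsection{Finite rank approximations}

We use the following form of the results on log-concave sampling and integration in \cite{AK,LV}.

\begin{lemma}\label{lem:lc}
Let $S\ge2$ and $n\le S$. Let $\mathcal K\subseteq\R^n$ be convex with $\mathbb B_{1/S}\subseteq\mathcal K\subseteq\mathbb B_S$, and let $\Phi$ be convex and $S$-Lipschitz on $\mathcal K$, both given by oracles. Put $I=\int_{\mathcal K}e^{-\Phi}$. At cost $S^C$ one can
\begin{enumerate}
\item[(i)] sample the density $I^{-1}e^{-\Phi}\ind_{\mathcal K}$ up to total variation distance $1/S$,
\item[(ii)] compute $I$ with relative error at most $1/S$, except with probability $e^{-S}$, and
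\item[(iii)] estimate $\int_{\mathcal K}ge^{-\Phi}$ with root mean square error at most $I/S$, for any measurable $g$ with $|g|\le1$ that is given by an oracle.
\end{enumerate}
\end{lemma}

Items (i) and (ii) are the cited results, with the success probability increased by taking medians. For (iii), note that $Ie^{\Phi(0)}\in[\exp(-S^C),\exp(S^C)]$. Apply (i) and (ii) with a large power of $S$, clip the estimate of $I$ to this range, and multiply it by an empirical mean of $g$.

The next proposition applies length-squared sampling \cite{FKV} to the rows of $\bar K_{t/2}$.

\begin{propo}\label{prop:rank}
Let $S\ge dR$ and $t\in[S^{-1},S]$, and choose $\bar K=\bar K_{t/2}$ by Lemma~\ref{lem:bias} with parameter $100S$. At cost $S^C$ one can compute an integer $n\ge S$, points $Y_1,\dots,Y_n$, positive numbers $c_1,\dots,c_n,\hat\tau$, and a symmetric matrix $\hat G\in\R^{n\times n}$ with the following property. With probability at least $1-1/S$, the operator $\cV\colon\R^n\to L^2(D)$, $\cV\xi=\sum_i\xi_ic_i\bar K(Y_i,\cdot)$, satisfies
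\[
\max\big\{\|\cV\cV^*-K_t\|_{\HS},\ \|\hat G-\cV^*\cV\|_{\HS},\ |\hat\tau-\tr K_t|\big\}\le\frac{\tr K_t}S,\qquad\|\cV\|_{\HS}^2\le2\tr K_t .
\]
\end{propo}

\begin{proof}
Put $\eta=1/(100S)$, $n=\lceil\eta^{-3}\rceil$, $a(x)=\|\bar K(x,\cdot)\|^2$, and $\tau=\int a$. Since $\|K_{t/2}\|_{\HS}^2=\tr K_t$, both $|\tau-\tr K_t|$ and $\|\bar K^2-K_t\|_{\HS}$ are at most $3\eta\tr K_t$.

The numbers $\tau$, $a(x)$, and $\langle\bar K(x,\cdot),\bar K(y,\cdot)\rangle$ for $x,y\in D_\rho$ are integrals over products of copies of $D$ and $D_\rho$. They satisfy the assumptions of Lemma~\ref{lem:lc} with parameter $S^C$. The density $a/\tau$ is a marginal of the normalized integrand of $\tau$.

Suppose first that the $Y_i$ are independent with density $a/\tau$, and that $c_i^2=\tau/(na(Y_i))$. Then $\cV\cV^*$ is the average of $n$ independent rank one operators with mean $\bar K^2$ and Hilbert--Schmidt norm $\tau$. By Chebyshev's inequality, $\|\cV\cV^*-\bar K^2\|_{\HS}\le\eta\tau$ with probability at least $1-\eta$. Also $\|\cV\|_{\HS}^2=\tau$.

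The algorithm samples each $Y_i$ up to total variation distance $\eta/n$. It computes $\tau$, the $a(Y_i)$, and the scalar products with relative error $\eta$ and total failure probability at most $\eta$, and defines $\hat\tau$, $c_i$, and $\hat G$ from these values. The errors in the $c_i$ change $\cV\cV^*$ by at most $3\eta\tau$ in trace norm. The errors in the scalar products give $\|\hat G-\cV^*\cV\|_{\HS}\le\eta\|\cV\|_{\HS}^2$. Adding these bounds proves the claim.
\end{proof}

\section{Monte Carlo approximations and complexity analysis}\label{sec:compl}

\subsection{Approximations of eigenvalues}

The errors in Proposition~\ref{prop:rank} are relative to $\tr K_t$. Theorem~\ref{thm:trace} provides a time at which they are also small relative to $e^{-t\lambda_k}$.

\begin{theo}\label{thm:eig}
Let $D$ be open and convex, let $V\ge0$ be convex, and assume that they satisfy \eqref{eq:input} and are given by oracles. There is a randomized algorithm which, for $k\ge2$ and $\eps\in(0,1)$, returns numbers $\hat\lambda_1,\dots,\hat\lambda_k$ with
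\[
\PP\Big[\max_{j\le k}|\hat\lambda_j-\lambda_j|\le\eps\Big]\ge\tfrac78
\]
at cost at most $(dR/\eps)^Ck^{C\log^2k}$.
\end{theo}

\begin{proof}
Put $L=C_0(\log d+\log^3k)$ and $\vartheta=e^{-2L}/(400k)$. Let $\mathcal T$ be the set of integer powers of two in $[L/(C(dRk)^2),2LR^2]$, with $C$ from \eqref{eq:apriori}. By \eqref{eq:apriori}, some $t_*\in\mathcal T$ satisfies $L\le t_*(\lambda_k-\lambda_1)\le2L$. Theorem~\ref{thm:trace} gives
\[
e^{-t_*\lambda_k}\ge4\vartheta\tr K_{t_*}.
\]
Apply Proposition~\ref{prop:rank} to every $t\in\mathcal T$ with $S=(dR/(\eps\vartheta))^C$. For $C$ large enough we have $\mathcal T\subseteq[S^{-1},S]$ and $S\ge\max\{k,10/\vartheta,8|\mathcal T|\}$. So all runs succeed with probability at least $\frac78$, and we argue on this event.

Let $\theta_j(t)$ be the $j$-th largest eigenvalue of $\hat G$. The operators $\cV\cV^*$ and $\cV^*\cV$ have the same nonzero eigenvalues, so Weyl's inequality gives
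\[
|\theta_j(t)-e^{-t\lambda_j}|\le2S^{-1}\tr K_t,\qquad j\le k .
\]
The algorithm selects any $t\in\mathcal T$ with $\theta_k(t)\ge2\vartheta\hat\tau$. The time $t_*$ passes this test, and every time that passes it satisfies
\begin{equation}\label{eq:good}
e^{-t\lambda_k}\ge\vartheta\tr K_t .
\end{equation}
Hence $\hat\lambda_j=-t^{-1}\log\theta_j(t)$ satisfies $|\hat\lambda_j-\lambda_j|\le4/(S\vartheta t)\le\eps$ for $j\le k$. The cost is at most $S^C$, and $\vartheta^{-1}\le(2d)^Ck^{C\log^2k}$.
\end{proof}

\subsection{Approximations of solutions of indefinite elliptic PDEs}

To solve \eqref{eq:pde}, we stop the Feynman--Kac integral at the time selected above and treat the remainder by the finite rank approximation.

\begin{theo}\label{thm:pde}
Assume the setting of Theorem~\ref{thm:eig}. Let $|b|\le R$, $r\in\R$, $k\ge2$, and $\delta,\eps\in(0,1)$, and assume that $z=-r-\frac12|b|^2$ satisfies
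\[
z<\lambda_k\qquad\text{and}\qquad\min_j|z-\lambda_j|\ge\delta .
\]
Let $f$ be measurable with $|f|\le e^{-W}$, where $W$ is convex and $R$-Lipschitz, and let $f$ and $W$ be given by oracles. Let $u\in H^1_0(D)$ be the weak solution of \eqref{eq:pde}. Then a randomized preprocessing step produces, with probability at least $\frac34$, a Monte Carlo estimator $\bar u$ with
\[
\int_D\E\big[|\bar u(x)-u(x)|^2\big]e^{2\langle b,x\rangle}\dx x\le\eps^2\int_De^{-2W(x)}e^{2\langle b,x\rangle}\dx x ,
\]
where the expectation is conditional on the preprocessing. The preprocessing and each evaluation of $\bar u$ cost at most $(dR/(\eps\delta))^Ck^{C\log^2k}$.
\end{theo}

\begin{proof}
Put $F=e^{\langle b,\cdot\rangle}f$ and $\bar F=e^{\langle b,\cdot\rangle-W}$. By \eqref{eq:z} we have to approximate $w=(H-z)^{-1}F$ up to $\eps\|\bar F\|$. As in the previous proof, with probability at least $\frac78$ we find $t\in\mathcal T$ satisfying \eqref{eq:good}. Since $z<\lambda_k$, the operator $T=e^{tz}K_t$ satisfies $\tr T\le\vartheta^{-1}$, and $\|e^{sz}K_s\|_{\op}\le\vartheta^{-1}$ for $s\le t$. By the spectral theorem,
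\[
w=\int_0^te^{sz}K_sF\dx s+T(H-z)^{-1}F .
\]
Put $\beta_0=\eps\delta/8$, and define for $y,\beta\in\R$
\[
\chi_0(y)=\frac y{\max\{y^2,\delta^2\}},\qquad\chi(\beta)=\chi_0\big(-t^{-1}\log\max\{\beta,\beta_0\}\big).
\]
Then $|\chi|\le\delta^{-1}$, and $\chi$ is Lipschitz with constant $L_\chi=(t\beta_0\delta^2)^{-1}$. The operators $\chi(T)$ and $(H-z)^{-1}$ agree on the eigenfunctions of $T$ with eigenvalue at least $\beta_0$. Therefore
\[
\|T\chi(T)-T(H-z)^{-1}\|_{\op}\le2\beta_0/\delta=\eps/4 .
\]

Run Proposition~\ref{prop:rank} again at time $t$, with $S=(dR/(\eps\delta\vartheta))^C$. This succeeds with probability at least $\frac78$. Put $\cW=e^{tz/2}\cV$, so that $\|\cW\|_{\HS}^2\le2/\vartheta$, and
\[
\tilde w=\int_{1/S}^te^{sz}\bar K_sF\dx s+\cW\chi(e^{tz}\hat G)\cW^*F .
\]
We have $\cW\cW^*\chi(\cW\cW^*)=\cW\chi(\cW^*\cW)\cW^*$. Moreover, $\|\chi(T_1)-\chi(T_2)\|_{\HS}\le L_\chi\|T_1-T_2\|_{\HS}$ for compact self-adjoint $T_1,T_2$, as one sees by taking matrix elements between their eigenbases. With Lemma~\ref{lem:bias} and Proposition~\ref{prop:rank} it follows that
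\[
\|\tilde w-w\|\le\Big(\frac\eps4+\frac{C(1+t+\delta^{-1}+L_\chi)}{S\vartheta^2}\Big)\|F\|\le\frac\eps2\|\bar F\| .
\]

To evaluate $\tilde w(x)$, replace the time integral by its Monte Carlo average over $\lceil S^2\rceil$ independent uniform times. Estimate each of the numbers $(\bar K_sF)(x)$, $(\cW^*F)_i$, and $\bar K(Y_i,x)$ independently by Lemma~\ref{lem:lc}(iii). This is possible because $\bar F$ is log-concave and $|F/\bar F|\le1$. At cost $S^C$, each root mean square error is at most $1/S$ times the same number with $\bar F$ in place of $F$. The resulting estimator $\bar w$ satisfies
\[
\Big(\int_D\E|\bar w-\tilde w|^2\dx x\Big)^{1/2}\le\frac CS\Big(\frac t\vartheta+\frac{\|\cW\|_{\HS}^2}\delta\Big)\|\bar F\|\le\frac\eps2\|\bar F\| .
\]
We take $\bar u=e^{-\langle b,\cdot\rangle}\bar w$.
\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}
\item[(i)] The term $\log d$ in Theorem~\ref{thm:trace} is necessary. For the cube with $V=0$, the eigenvalue $\lambda_2$ has multiplicity $d$, so $Z(t)\ge de^{-t(\lambda_2-\lambda_1)}$.
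\item[(ii)] Convexity cannot be weakened to star-shapedness in Theorem~\ref{thm:eig}. For a uniformly random unit vector $\theta$, the domain $\mathbb B_1\cup\{x\in\mathbb B_6:\langle x,\theta\rangle>|x|/2\}$ contains a ball of radius $2$. For $V=0$, its principal eigenvalue is at most a quarter of that of $\mathbb B_1$. A fixed query distinguishes the two domains with probability at most $e^{-d/8}$, so exponentially many queries are needed.
\item[(iii)] We have not proved a cost bound that is polynomial in $k$. Such a bound would follow from the same algorithm if $\log^3k$ could be replaced by $\log k$ in Theorem~\ref{thm:trace}. The exponents $C$ are large, and we make no claim of practical efficiency.
\end{enumerate}
\end{remark}

\end{document}
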